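# A Speed Limit for Linear Spectral Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral ranking algorithms estimate the weights of a multinomial logit (MNL) model from the stationary distribution of a random walk. The accelerated spectral ranking (ASR) algorithm of Agarwal et al. (2018) obtains a faster walk by applying a linear transform to this distribution. We determine how far this idea can be taken. We consider all finite Markov chains whose transition probabilities are affine in the choice probabilities, and from whose stationary distribution a fixed linear transform recovers the weights exactly. The state space is arbitrary, the chain may be non-reversible, and the transform may be dense and signed.

For every connected comparison design and every weight vector, the least relaxation time of the population chain is $\Delta^2/k^2$, up to universal constants and an additive $O(1/p_{\min})$. Here $\Delta$ is the diameter of the design in a Fisher information metric, $p_{\min}$ is the smallest choice probability, and $k$ is a budget, at least twice that of ASR, for the log-conditioning of the transform. The optimum is attained by ASR with its comparison sets reweighted for the instance. For nonnegative transforms and sets of bounded size, we also determine the trade-off between relaxation time and asymptotic variance in a similar sense. On an odd cycle with uniform weights, we find the exact optimal autocorrelation time among all $n$-state walks that return the same estimate as ASR.

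## 1. Introduction

Rank aggregation asks for the scores of $n$ items, given the winners of comparisons among small sets of them. In the MNL model each item $i$ has a weight $w_i>0$, and it wins in a set $S$ with probability $w_i/\sum_{j\in S}w_j$. Sets of size two give the Bradley-Terry-Luce model.

Rank centrality (RC; Negahban et al., 2017) and Luce spectral ranking (LSR; Maystre & Grossglauser, 2015) turn the choice probabilities into a random walk with stationary distribution $\mathbf w$. Agarwal et al. (2018) observed that it is enough for a *linear transform* of the stationary distribution to be proportional to $\mathbf w$. Their ASR algorithm uses a diagonal transform, and its spectral gap can be $\Omega(n)$ times that of RC and LSR. Later work has analyzed weighted spectral estimators (Fan et al., 2023; Lee et al., 2026), entrywise errors on general graphs (Yang & Ma, 2026), and the convergence of particular likelihood iterations (Vojnovic et al., 2020; Han et al., 2026). We know of no lower bound for the class of walks that the linear transform makes available.

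There is reason to hope that this class contains much faster walks. On a cycle, ASR needs order $n^2$ steps to relax. In Markov chain sampling, enlarging the state space and giving up reversibility reduces this to order $n$ (Diaconis et al., 2000; Chen et al., 1999). Some forms of this *lifting* mix on any graph in time comparable to its diameter (Apers et al., 2017). A signed transform gives still more freedom.

We show that these devices do essentially no better than reweighting the comparison sets. A walk that is affine in the data behaves as though it observed one fresh comparison per step. If it relaxes quickly, its stationary distribution extends to a bounded analytic function on a large complex neighborhood of the data. But the ratio of the weights of two distant items grows exponentially across this neighborhood. Jensen's inequality for analytic functions turns this conflict into a lower bound.

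### 1.1. Our Contributions

As in the mixing time analysis of Agarwal et al. (2018), all time bounds concern the population chain.

1. **Lower Bound:** Every affine walk that recovers the weights exactly near $\mathbf w$, through a transform of log-conditioning $\kappa$, has autocorrelation time $\tau$ with $\max\{\tau,1/p_{\min}\}\ge \Delta^2/(25(\kappa+2)^2)$. This also bounds its relaxation and mixing times from below.

2. **Matching Algorithm:** A reweighting of ASR, computed by a semidefinite program, matches this bound up to a universal constant and an additive $O(1/p_{\min})$. This holds for every design, every $\mathbf w$, and every conditioning budget at least twice that of ASR.

3. **Speed versus Accuracy:** For nonnegative transforms, requiring asymptotic variance at most $V$ replaces $\Delta$ by the length of the shortest flows of energy at most $V$. A construction with variance $16V$ matches this bound for sets of bounded size.

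4. **Exact Constants:** A lift of ASR that keeps its query frequencies reduces $\tau$ by less than a factor of two. On an odd cycle with uniform weights, the best $n$-state walk returning the ASR estimate has $\tau=\cot^2(\pi/n)$, whatever its conditioning.

### 1.2. Organization

Section 2 defines the class of algorithms. Section 3 presents weighted ASR, and Section 4 gives the lower bound. Section 5 treats statistical accuracy, and Section 6 gives the exact constants. Proofs are in the supplemental material.

## 2. Problem Setting and Preliminaries

There are $n\ge2$ items and comparison sets $S_1,\dots,S_d\subseteq[n]$ with $2\le |S_a|\le m$. The *comparison graph* joins two items if they share a set. We assume that it is connected and write $D$ for its diameter. Item $i$ lies in $d_i$ sets, and $b=\max_{i,j}w_i/w_j$.

Let $\mathcal Q$ be the set of arrays $\mathbf q=(q_{j|a})$ in which each $q_{\cdot|a}$ is a distribution on $S_a$. The MNL probabilities form an array $\mathbf p=\mathbf p(\mathbf w)\in\mathcal Q$, whose smallest entry is $p_{\min}\ge 1/(mb)$. Each set is compared $L$ times independently, giving empirical frequencies $\hat{\mathbf p}\in\mathcal Q$. We write $\mathrm E_a$, $\mathrm{Var}_a$ and $\|\cdot\|_a$ for the mean, variance and $L^2$ norm under $p_{\cdot|a}$.

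**Definition 1.** A *linear spectral ranker* consists of:

- a finite state space $\Omega$;
- stochastic matrices $\mathbf M(\mathbf q)$ on $\Omega$, for $\mathbf q\in\mathcal Q$, which are affine in $\mathbf q$ and irreducible when $\mathbf q$ is positive;
- functions $T_1,\dots,T_n:\Omega\to\mathbb R$, called the *transform*.

Let $\boldsymbol\pi^{\mathbf q}$ be the stationary distribution of $\mathbf M(\mathbf q)$, and let $N_i(\mathbf q)=\boldsymbol\pi^{\mathbf q}(T_i)$ be the stationary mean of $T_i$. The estimate $\hat{\mathbf w}$ is $\mathbf N(\hat{\mathbf p})$, normalized to sum to one. The ranker is *consistent at* $\mathbf w$ if $\mathbf N(\mathbf p(\mathbf w'))$ is a positive multiple of $\mathbf w'$ for all $\mathbf w'$ in some neighborhood of $\mathbf w$. It is *nonnegative* if every $T_i\ge0$.

RC, LSR with a fixed step size, and ASR are nonnegative rankers that are consistent everywhere. Our lower bounds allow the ranker to be designed with knowledge of $\mathbf w$, and they allow the neighborhood to be arbitrarily small.

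**Speed.** Write $\mathbf M=\mathbf M(\mathbf p)$, $\boldsymbol\pi=\boldsymbol\pi^{\mathbf p}$ and $\boldsymbol\Pi f=\boldsymbol\pi(f)$. Unmarked norms and inner products are those of $L^2(\boldsymbol\pi)$. For the stationary chain $(X_t)$, let $\sigma^2(f)=\lim_t t^{-1}\mathrm{Var}\sum_{r=1}^t f(X_r)$. The *autocorrelation time* and the *relaxation time* are

$$\tau=\max_{f\text{ nonconstant}}\frac{\sigma^2(f)}{\mathrm{Var}_{\boldsymbol\pi}(f)},\qquad t_{\rm rel}=\inf\{t\ge1:\|\mathbf M^t-\boldsymbol\Pi\|\le \tfrac12\}.$$

Let $t_{\rm mix}$ be the time needed to reach total variation distance $1/16$ from every starting state.

**Lemma 1.** *Every irreducible chain has $\tau\le4t_{\rm rel}\le4t_{\rm mix}$. A reversible chain with nonnegative eigenvalues and spectral gap $\mu$ has $\tau=2/\mu-1$ and $t_{\rm rel}\le\lceil1/\mu\rceil$.*

**Conditioning.** A transform could read the answer from extremely rare states, or from the difference of two huge numbers. We measure this by the *log-conditioning*

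$$\kappa=\max_{i\in[n]}\log\frac{\boldsymbol\pi(T_i^2)}{\boldsymbol\pi(T_i)^2}.$$

An $L^2$ error in the stationary density is amplified by at most $e^{\kappa/2}$ in the relative error of each $N_i$. A nonnegative ranker has $\kappa\le\log(1/\pi_{\min})$, because $\sum_x(\pi_xT_i(x))^2\le\boldsymbol\pi(T_i)^2$. Equality holds for diagonal transforms.

**Geometry.** Consider the weights $w_je^{z\theta_j}$. One comparison of $S_a$ carries Fisher information $\mathrm{Var}_a(\theta)$ about $z$ at $z=0$. We define the *Fisher diameter* as

$$\Delta=\max\{\theta_i-\theta_j:\ i,j\in[n],\ \theta\in\mathbb R^n,\ \mathrm{Var}_a(\theta)\le1\text{ for all }a\}.$$

We will often use the bound

$$|\theta_j-\mathrm E_a\theta|^2\le \mathrm{Var}_a(\theta)/p_{j|a}\qquad(j\in S_a).\tag{1}$$

It gives $\Delta\le 2D/\sqrt{p_{\min}}$. Taking $\theta$ to be twice the graph distance from an item gives $\Delta\ge2D$. Hence $\Delta=\Theta(D)$ when $m$ and $b$ are bounded.

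## 3. Weighted Accelerated Spectral Ranking

Give each set a weight $c_a>0$, let $d_i^c=\sum_{a:i\in S_a}c_a$, and define

$$P^c_{ij}(\mathbf q)=\frac1{d_i^c}\sum_{a:\,i,j\in S_a}c_a\,q_{j|a}.$$

*Weighted ASR* computes the stationary distribution of $\mathbf P^c(\hat{\mathbf p})$, divides its $i$-th entry by $d_i^c$, and normalizes.

Let $\nu$ be the distribution on sets with $\nu_a\propto c_a\sum_{j\in S_a}w_j$. Every positive $\nu$ arises from some $c$. At $\mathbf q=\mathbf p$, the distribution $\pi_i\propto d_i^cw_i$ satisfies

$$\pi_iP^c_{ij}=\sum_{a:\,i,j\in S_a}\nu_a\,p_{i|a}\,p_{j|a}.$$

The right side is a symmetric positive semidefinite matrix. So the ranker is consistent everywhere, the chain is reversible with nonnegative eigenvalues, and

$$\boldsymbol\pi(f)=\sum_a\nu_a\mathrm E_af,\qquad \langle f,(\mathbf I-\mathbf P^c)f\rangle=\sum_a\nu_a\mathrm{Var}_a(f).\tag{2}$$

ASR is the case $c\equiv1$, for which we write $\mathbf P,\boldsymbol\pi^0,\nu^0,\kappa_0$. We have $\log n\le\kappa_0\le\log(bmd)$. Also, $\kappa_0$ is at most the quantity called $\kappa$ in the error bound of Agarwal et al. (2018).

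**Theorem 1.** *For every connected design, every $\mathbf w$, and every $s\ge2/\sqrt{p_{\min}}$, there are positive set weights $c$ for which weighted ASR satisfies*

$$\mu(\mathbf P^c)\ge\frac1{1+s^2}\qquad\text{and}\qquad\kappa\le\kappa_0+\frac{4\Delta}{s}.$$

The weights come from a semidefinite program whose dual assigns a vector to each item. We show that the logarithm of the regularized length of these vectors has small variance on every set, so that $\Delta$ controls its range.

The program uses $\mathbf w$, but a rough guess is enough. By Eq. (2),

$$\mu(\mathbf P^c)=\min_f\frac{\sum_ac_a\min_u\sum_{j\in S_a}w_j(f_j-u)^2}{\min_u\sum_jd_j^cw_j(f_j-u)^2}.$$

Both parts of this ratio are increasing and homogeneous in $\mathbf w$. Suppose the ratios $w_j'/w_j$ lie within a factor $\beta$ of each other. Then replacing $\mathbf w$ by $\mathbf w'$ changes $\mu$ by at most a factor $\beta$, and the same is true of $\pi_{\min}$, $p_{\min}$ and $\Delta^2$. When $b=O(1)$, one can therefore compute $c$ from uniform weights before seeing any data.

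## 4. A Lower Bound for All Linear Spectral Rankers

We begin with a normal form for affine walks.

**Lemma 2.** *For every ranker, a step of $\mathbf M(\mathbf q)$ from a state $X$ can be generated as follows. Choose a set $A$ from a distribution depending only on $X$. Draw a winner $J\sim q_{\cdot|A}$. Move to a state $Y$ drawn from a distribution depending only on $(X,A,J)$.*

We say that the step *queries* $A$. A *direction* $v$ is a family of functions $v_a:S_a\to\mathbb C$ with $\mathrm E_av_a=0$, and we put $|v|=\max_a\|v_a\|_a$. Let $\mathbf p^v$ have entries $p_{j|a}(1+v_a(j))$. Define

$$\mathbf B_vg(x)=\mathbb E[v_A(J)g(Y)\mid X=x],\qquad \mathbf Z=(\mathbf I-\mathbf M+\boldsymbol\Pi)^{-1}-\boldsymbol\Pi,$$

where the expectation is taken at $\mathbf q=\mathbf p$. Then $\mathbf M(\mathbf p^v)=\mathbf M+\mathbf B_v$ whenever $\mathbf p^v\in\mathcal Q$.

**Lemma 3.** *We have $\|\mathbf B_v\mathbf Z\|\le|v|\sqrt\tau$. On the domain $|v|\sqrt\tau<1$, the linear functional*

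$$\boldsymbol\pi_v(f):=\boldsymbol\pi\big((\mathbf I-\mathbf B_v\mathbf Z)^{-1}f\big)$$

*is holomorphic in $v$, with $\boldsymbol\pi_v(1)=1$ and $|\boldsymbol\pi_v(f)|\le\|f\|/(1-|v|\sqrt\tau)$. For small real $v$, it is the stationary distribution of $\mathbf M(\mathbf p^v)$.*

The radius is $\tau^{-1/2}$ because the perturbation is a martingale difference. This square root is the source of the quadratic dependence on the diameter in our main result.

**Theorem 2.** *Every linear spectral ranker that is consistent at $\mathbf w$ satisfies*

$$\max\Big\{\tau,\frac1{p_{\min}}\Big\}\ge\frac{\Delta^2}{25(\kappa+2)^2}\qquad\text{and}\qquad\max\{\tau,4\}\ge\frac{4D^2}{25(\kappa+2)^2}.$$

**Corollary 1.** *Let $k\ge2\kappa_0$, and let $\tau^*(k)$ be the infimum of $\tau$ over all rankers that are consistent at $\mathbf w$ and have $\kappa\le k$. Then*

$$\tau^*(k)+\frac1{p_{\min}}=\Theta\Big(\frac{\Delta^2}{k^2}+\frac1{p_{\min}}\Big),$$

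*with universal constants. The same holds with $t_{\rm rel}$ in place of $\tau$. Weighted ASR attains both upper bounds.*

The term $1/p_{\min}$ cannot be dropped from Theorem 2. For a single set of $m$ equal items we have $\Delta^2=2m$, while ASR has $\tau=1$ and $\kappa=\log m$.

**Example 1.** Take pairwise comparisons with $b=O(1)$ on a cycle, or on a grid of fixed dimension with equal sides. ASR has $\tau=\Theta(D^2)$. With a budget $k\ge2\kappa_0$ of order $\log n$, the optimum is $\Theta(D^2/\log^2n)$. Reaching $\tau=O(D)$ requires $e^\kappa\ge e^{\Omega(\sqrt D)}$.

**Example 2.** Take pairwise comparisons with uniform weights. ASR has $\tau=\Omega(n)$ on a complete binary tree, and $\tau=\Omega(n^2)$ on two equal cliques joined by an edge. Both graphs have $D=O(\log n)$, so weighted ASR achieves $\tau=O(1)$ with $\kappa=O(\log n)$.

**Example 3.** Let $m\ge3$. For $a=1,\dots,\ell$, let $S_a$ contain items $x_{a-1},x_a$ of relative weight $1$, and $m-2$ private items of relative weight $b$. Put $W=2+(m-2)b=1/p_{\min}$. Set $\theta=a\sqrt{2W}$ at $x_a$, and $\theta=(a-\frac12)\sqrt{2W}$ on the private items of $S_a$. This shows that $\Delta^2\ge2W\ell^2$. Every consistent ranker with $\kappa+2\le\ell/4$ therefore has $\tau=\Omega(mb\ell^2/(\kappa+2)^2)$. Thus the set size and the dynamic range each cost a linear factor.

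**Discussion/Comparison.** For reversible walks on the comparison graph itself, inequalities of the form $D=O(\mu^{-1/2}\log(1/\pi_{\min}))$ go back to Alon & Milman (1985). They fail for general non-reversible chains, where the lower bounds for lifts are only of square-root order (Chen et al., 1999; Eberle & Lörler, 2024). Theorem 2 recovers the quadratic bound with no assumption of reversibility, of local moves, or on the signs in the transform.

On the algorithmic side, the closest result is that of Olesker-Taylor & Zanetti (2021). They obtain a spectral gap of at least $\varepsilon/(12D^2)$ on any graph by changing the stationary distribution by $\varepsilon$. For pairwise comparisons with bounded $b$, this corresponds to the point $s=\Theta(D)$ of Theorem 1. Our theorem gives the whole curve in $s$, for arbitrary sets and weights. The use of semidefinite duality follows the fastest mixing literature (Boyd et al., 2004; Roch, 2005).

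The formula for $\boldsymbol\pi_v$ is due to Schweitzer (1968). The principle that fast simulation from coin flips forces analyticity appears in Nacu & Peres (2005). Fotakis et al. (2022) use chains driven by fresh comparisons, tuned by a pilot estimate, for perfect sampling.

## 5. The Trade-off Between Speed and Accuracy

Reweighting changes the estimate on noisy data, so speed may cost samples. For a ranker that is consistent at $\mathbf w$, the error

$$\sqrt L\,\big(\log(\hat w_i/\hat w_j)-\log(w_i/w_j)\big)$$

is asymptotically normal as $L\to\infty$. We call the largest limiting variance, over all pairs $i,j$, the *asymptotic variance* of the ranker.

A *unit flow* from $i$ to $j$ is a real direction $F$ such that $\sum_a\mathrm E_a[F_a\theta]=\theta_i-\theta_j$ for all $\theta\in\mathbb R^n$. Its *length* is $\sum_a\|F_a\|_a$ and its *energy* is $\sum_a\|F_a\|_a^2$. For pairwise comparisons the least energy is an effective resistance, whose statistical role is known (Hendrickx et al., 2020). Define

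$$\Delta_V=\max_{i\ne j}\ \inf\{\text{length}(F):F\text{ is a unit flow from }i\text{ to }j\text{ of energy at most }V\}.$$

**Theorem 3.** *(a) Every nonnegative ranker that is consistent at $\mathbf w$ and has asymptotic variance at most $V$ satisfies*

$$\max\Big\{t_{\rm rel},\frac1{p_{\min}}\Big\}\ge\frac{\Delta_V^2}{16(\kappa+2)^2}.$$

*(b) Suppose $\Delta_V<\infty$ and $s\ge2/\sqrt{p_{\min}}$. There is a nonnegative ranker with at most $m^3n^2d$ states, consistent everywhere, whose asymptotic variance at $\mathbf w$ is at most $16V$ and for which*

$$t_{\rm rel}\le2+s^2,\qquad \kappa\le\log(bm^3n^2d)+4+\frac{16\sqrt m\,\Delta_V}{s}.$$

For bounded $m$ and a budget $k\ge2\log(bm^3n^2d)+8$, both parts give a time of order $\Delta_V^2/k^2$, up to an additive $O(1/p_{\min})$ and the factor $16$ in the variance.

**Example 4.** Take $\ell\ge2$ layers of $\ell$ items, and compare all pairs in consecutive layers. Add a reference item that is compared with one item of each layer. Let the weights be uniform. Then $n=\ell^2+1$ and $D\le4$, so weighted ASR can relax in constant time. ASR itself has $t_{\rm rel}=O(n)$ and asymptotic variance $O(n^{-1/2})$.

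However, $\Delta_V\ge\lfloor1/V\rfloor$. Every consistent nonnegative ranker with asymptotic variance at most $V\le1$ therefore has

$$t_{\rm rel}\cdot V^2=\Omega\big((\kappa+2)^{-2}\big).$$

If $\kappa=O(\log n)$, matching the variance of ASR up to a constant forces $t_{\rm rel}=\Omega(n/\log^2n)$, although the diameter is constant. Section E gives the details.

## 6. Exact Constants for Walks Close to ASR

For two narrower classes, the conditioning plays no role and the constants can be found exactly.

Call a ranker that is consistent at $\mathbf w$ a *lift of ASR* if two conditions hold. First, its states carry labels $\lambda(x)\in[n]$, and $T_i=\mathbf 1[\lambda=i]/d_i$. Second, in some representation as in Lemma 2, the stationary chain queries each set $a$ with the same frequency $\nu_a^0$ as ASR.

**Proposition 1.** *On every connected design, every lift of ASR has $\tau\ge1/\mu(\mathbf P)$. Equality is attained on cycles with uniform weights.*

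ASR has $\tau=2/\mu(\mathbf P)-1$, so a lift gains less than a factor of two. The proof is a Cramér–Rao argument, akin to the fluctuation–response inequality of Dechant & Sasa (2020). The extremal lift is a non-backtracking walk in the sense of Neal (2004).

The second class keeps two features of ASR: it has $n$ states, and it returns the same estimate as RC and LSR even on noisy data.

**Proposition 2.** *Take pairwise comparisons on a cycle of odd length $n$, with uniform weights. Consider all $n$-state rankers whose output $\mathbf N(\mathbf q)$ is a positive multiple of the ASR estimate for every $\mathbf q$ near $\mathbf p$. The minimum of $\tau$ over these rankers is $\cot^2(\pi/n)$, whereas ASR has $\tau=2\cot^2(\pi/n)+1$.*

The lower bound comes from a complex point at which the ASR estimate is singular. By Lemma 3, the domain $|v|\sqrt\tau<1$ cannot contain this point.

## 7. Conclusion and Future Work

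Up to constants and an additive $O(1/p_{\min})$, the best relaxation time of a linear spectral ranker is determined by the Fisher diameter and the conditioning budget. Reweighted ASR attains it.

Our lower bounds concern affine walks that are exactly consistent. They do not cover Krylov methods, nonlinear iterations, or the eigenvalue gap of a non-reversible chain. Since reversible chains have $t_{\rm mix}=O(\mu^{-1}\log(1/\pi_{\min}))$, our results determine the optimal total variation mixing time only up to a further factor $O(k)$. Closing this gap is open, as are removing the factor $\sqrt m$ in Theorem 3(b) and finding the speed–accuracy trade-off for signed transforms.

# Supplemental Material

## A. Proofs of Lemmas 1–3

We use the identities $(\mathbf I-\mathbf M)\mathbf Z=\mathbf Z(\mathbf I-\mathbf M)=\mathbf I-\boldsymbol\Pi$ and $\mathbf Z\boldsymbol\Pi=0$.

*Proof of Lemma 1.* Let $\boldsymbol\pi(f)=0$ and $g=\mathbf Zf$, so that $f=g-\mathbf Mg$. The sum $\sum_rf(X_r)$ differs by a bounded amount from the martingale $\sum_r(g(X_{r+1})-\mathbf Mg(X_r))$. Hence, for one stationary step $(X,Y)$,

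$$\sigma^2(f)=\mathbb E|g(Y)-\mathbf Mg(X)|^2=\|g\|^2-\|\mathbf Mg\|^2=2\langle f,\mathbf Zf\rangle-\|f\|^2.\tag{3}$$

If $t_{\rm rel}<\infty$, then $\|\mathbf Z\|\le\sum_{r\ge0}\|\mathbf M^r-\boldsymbol\Pi\|\le2t_{\rm rel}$, so $\tau\le4t_{\rm rel}$. At $t=t_{\rm mix}$, the operator $\mathbf M^t-\boldsymbol\Pi$ has norm at most $1/8$ on $L^\infty$ and at most $2$ on $L^1(\boldsymbol\pi)$. By interpolation, its $L^2$ norm is at most $1/2$.

For a reversible chain with second largest eigenvalue $\lambda_2$, Eq. (3) gives $\tau=(1+\lambda_2)/(1-\lambda_2)$. If all eigenvalues are nonnegative, then also $\|\mathbf M^t-\boldsymbol\Pi\|=(1-\mu)^t$. □

*Proof of Lemma 2.* An affine function on $\mathcal Q$ can be written as $\sum_{a,j}K_{a,j}q_{j|a}$. Its minimum over $\mathcal Q$ is $K_*=\sum_a\min_jK_{a,j}$. Replacing $K_{a,j}$ by $K_{a,j}-\min_{j'}K_{a,j'}+K_*/d$ leaves the function unchanged. If the function is nonnegative, so are the new coefficients. Therefore

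$$M_{xy}(\mathbf q)=\sum_{a,j}K(x,a,j,y)\,q_{j|a}\qquad\text{with }K\ge0.$$

The row sums equal one at every vertex of $\mathcal Q$. Comparing two vertices that differ only in set $a$ shows that $\rho(x,a):=\sum_yK(x,a,j,y)$ does not depend on $j$. It follows that $\sum_a\rho(x,a)=1$. Now choose $A\sim\rho(X,\cdot)$ and $Y\sim K(X,A,J,\cdot)/\rho(X,A)$. □

*Proof of Lemma 3.* By Lemma 2, $\mathbb E[v_A(J)\mid X]=0$ and $\mathbb E[|v_A(J)|^2\mid X]\le|v|^2$. The first identity gives

$$\mathbf B_vg(X)=\mathbb E\big[v_A(J)\,(g(Y)-\mathbf Mg(X))\mid X\big].\tag{4}$$

Take $g=\mathbf Zf$. Conditional Cauchy–Schwarz and Eq. (3) give

$$\|\mathbf B_v\mathbf Zf\|^2\le|v|^2\,\mathbb E|g(Y)-\mathbf Mg(X)|^2\le|v|^2\tau\|f\|^2.$$

For complex $f$, the last step is applied to the real and imaginary parts separately. The Neumann series now gives holomorphy and the bound on $|\boldsymbol\pi_v(f)|$. Since $\mathbf Z1=0$, we have $\boldsymbol\pi_v(1)=1$.

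Finally, let the row vector $\boldsymbol\pi'$ be stationary for $\mathbf M+\mathbf B_v$, so that $\boldsymbol\pi'(\mathbf I-\mathbf M)=\boldsymbol\pi'\mathbf B_v$. Multiplying by $\mathbf Z$ gives $\boldsymbol\pi'(\mathbf I-\mathbf B_v\mathbf Z)=\boldsymbol\pi$. Hence $\boldsymbol\pi'=\boldsymbol\pi_v$. □

## B. Proof of Theorem 1

Let $\mathcal X$ be the set of Gram matrices of vectors $x_1,\dots,x_n\in\mathbb R^n$ with $x_1=0$ and $\sum_i\pi_i^0|x_i|^2=1$. This set is compact and convex. Write $\mathrm{Var}_a(x)=\mathrm E_a|x-\mathrm E_ax|^2$ and define

$$\Phi_a(x)=(1+s^2)\mathrm{Var}_a(x)-\mathrm E_a|x|^2,$$

which is linear in the Gram matrix. By the minimax theorem,

$$\varepsilon^*:=\min_{\mathcal X}\max_a\Phi_a=\max_\nu\min_{\mathcal X}\sum_a\nu_a\Phi_a,\tag{5}$$

where $\nu$ ranges over distributions on $[d]$. This is a semidefinite program.

**Claim 1.** *We have $\varepsilon^*>0$ and $\log(1+1/\varepsilon^*)\le4\Delta/s$.*

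*Proof.* Let $x$ attain the first minimum in Eq. (5). Take any $\varepsilon>0$ with $\varepsilon\ge\varepsilon^*$, and put $g_j=(\varepsilon+|x_j|^2)^{1/2}$. Since $|g_i-g_j|\le|x_i-x_j|$, we have

$$(1+s^2)\mathrm{Var}_a(g)\le(1+s^2)\mathrm{Var}_a(x)\le\varepsilon+\mathrm E_a|x|^2=\mathrm{Var}_a(g)+(\mathrm E_ag)^2.$$

So $\mathrm{Var}_a(g)\le(\mathrm E_ag)^2/s^2$. By Eq. (1) and $s^2\ge4/p_{\min}$, every $j\in S_a$ has $g_j\ge\frac12\mathrm E_ag$. On this range the logarithm is Lipschitz with constant $2/\mathrm E_ag$. Hence $\mathrm{Var}_a(\log g)\le4/s^2$ for every $a$.

The definition of $\Delta$ now gives $\log g_i-\log g_1\le2\Delta/s$ for all $i$. We have $g_1=\sqrt\varepsilon$, and some $i$ has $|x_i|\ge1$. Therefore $\log(1+1/\varepsilon)\le4\Delta/s$. If $\varepsilon^*\le0$, letting $\varepsilon\to0$ gives a contradiction. So $\varepsilon^*>0$, and we may take $\varepsilon=\varepsilon^*$. □

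Let $\nu^*$ attain the maximum in Eq. (5). Restricting to Gram matrices of rank one shows that every $f\in\mathbb R^n$ with $f_1=0$ satisfies

$$(1+s^2)\sum_a\nu_a^*\mathrm{Var}_a(f)\ge\sum_a\nu_a^*\mathrm E_af^2+\varepsilon^*\sum_a\nu_a^0\mathrm E_af^2.$$

Put $\nu=(\nu^*+\varepsilon^*\nu^0)/(1+\varepsilon^*)$ and $c_a=\nu_a/\sum_{j\in S_a}w_j$, which is positive. By Eq. (2),

$$(1+s^2)\langle f,(\mathbf I-\mathbf P^c)f\rangle\ge\boldsymbol\pi(f^2)\ge\mathrm{Var}_{\boldsymbol\pi}(f).$$

The first and last expressions do not change when a constant is added to $f$. Hence $\mu(\mathbf P^c)\ge1/(1+s^2)$.

Eq. (2) also gives $\pi_i\ge\pi_i^0/(1+1/\varepsilon^*)$ for every $i$. By Claim 1, $\kappa=\log(1/\pi_{\min})\le\kappa_0+4\Delta/s$. □

## C. Proofs of Theorem 2 and Corollary 1

**Claim 2.** *Let the ranker be consistent at $\mathbf w$, and let $R>0$. Suppose $\theta\in\mathbb R^n$ satisfies $\mathrm{Var}_a(\theta)\le1$ and $|\theta-\mathrm E_a\theta|\le R$ on $S_a$, for every $a$. Then for all items $i,j$,*

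$$\theta_i-\theta_j\le5(\kappa+2)\max\{\sqrt\tau,R\}.$$

*Proof.* Let $s=\max\{\sqrt\tau,R\}$ and $r=1/(3s)$. We may assume that $\delta:=\theta_i-\theta_j\ge0$. Put $u_a=\theta-\mathrm E_a\theta$ on $S_a$. For complex $z$ with $|z|\le r$, define the direction

$$v_a^z=\frac{e^{zu_a}}{\mathrm E_ae^{zu_a}}-1.$$

For real $z$, the array $\mathbf p^{v^z}$ is the MNL array of the weights $(w_le^{z\theta_l})_{l\in[n]}$.

For $|\zeta|\le1/3$ we have $|e^\zeta-1|\le1.2|\zeta|$ and $|e^\zeta-1-\zeta|\le0.1$. Since $|zu_a|\le1/3$ and $\mathrm E_au_a=0$, it follows that $|\mathrm E_ae^{zu_a}|\ge0.9$. Centering does not increase the $L^2$ norm, so

$$\|v_a^z\|_a\le\frac{\|e^{zu_a}-1\|_a}{0.9}\le\frac{4r}3=\frac4{9s}.$$

Thus $|v^z|\sqrt\tau<1/2$. By Lemma 3, the functions $G_l(z)=\boldsymbol\pi_{v^z}(T_l)/\boldsymbol\pi(T_l)$ are holomorphic on a neighborhood of the disc $|z|\le r$. They satisfy

$$G_l(0)=1,\qquad|G_l(z)|\le2e^{\kappa/2}\quad\text{for }|z|\le r.$$

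Consistency gives $G_i(z)=e^{\delta z}G_j(z)$ for small real $z$. By the identity theorem, this holds on the whole disc. Using the bound on $G_i$ when $\mathrm{Re}\,z\ge0$, and the bound on $G_j$ otherwise, we obtain

$$\log|G_j(z)|\le\log2+\kappa/2-\delta\max\{\mathrm{Re}\,z,0\}.$$

The function $\log|G_j|$ is subharmonic and vanishes at $0$, so its average over the circle $|z|=r$ is nonnegative. The average of $\max\{\mathrm{Re}\,z,0\}$ over this circle is $r/\pi$. Hence

$$\delta\le\frac\pi r\Big(\frac\kappa2+\log2\Big)=\frac{3\pi}2\,s\,(\kappa+\log4)\le5s(\kappa+2).\qquad\square$$

*Proof of Theorem 2.* For the first inequality, take $\theta$ attaining $\Delta$. By Eq. (1), Claim 2 applies with $R=p_{\min}^{-1/2}$.

For the second, take items $i,j$ at distance $D$, and let $\theta$ be twice the distance from $j$. On each set, the values of $\theta$ lie in an interval of length $2$. So Claim 2 applies with $R=2$ and $\theta_i-\theta_j=2D$. □

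*Proof of Corollary 1.* Since $k\ge2\log2$, we have $k+2\le2.5k$. The lower bounds then follow from Theorem 2 and Lemma 1. For the upper bounds, apply Theorem 1 with $s=\max\{2p_{\min}^{-1/2},\,8\Delta/k\}$. This gives $\kappa\le\kappa_0+k/2\le k$, and Lemma 1 gives $\tau\le1+2s^2$ and $t_{\rm rel}\le2+s^2$. □

## D. Proof of Theorem 3

Fix a ranker that is consistent at $\mathbf w$, and two items $i,j$. The derivative of $v\mapsto\log(N_i/N_j)(\mathbf p^v)$ at $v=0$ has the form $\sum_a\mathrm E_a[F_av_a]$ for a unique real direction $F$. We call $F$ the *flow of the ranker*.

Differentiating along the weights $w_le^{z\theta_l}$ corresponds to taking $v_a=\theta-\mathrm E_a\theta$. Consistency therefore shows that $F$ is a unit flow from $i$ to $j$. If $y_a^1,\dots,y_a^L$ are the winners in $S_a$, the first-order term of the estimation error is $L^{-1}\sum_{a,l}F_a(y_a^l)$. By the delta method, the limiting variance for the pair $i,j$ equals the energy of $F$.

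**Part (a).** We may assume that $t_{\rm rel}<\infty$. Put $s=\max\{t_{\rm rel},1/p_{\min}\}^{1/2}$ and $t=\lceil\kappa\rceil t_{\rm rel}$. It suffices to show that $F$ has length at most $4s(\kappa+2)$.

Let $v$ be a real direction with $|v|\le1$, and let $h=T_i/\boldsymbol\pi(T_i)$. Then $h\ge0$, $\boldsymbol\pi(h)=1$ and $\|h\|^2\le e^\kappa$. By Lemma 3, the derivative of $\log N_i$ in direction $v$ is $\boldsymbol\pi(\mathbf B_v\mathbf Zh)$. We have

$$\mathbf Z=\sum_{r=0}^{t-1}(\mathbf M^r-\boldsymbol\Pi)+\mathbf Z(\mathbf M^t-\boldsymbol\Pi)\qquad\text{and}\qquad\mathbf B_v\boldsymbol\Pi=0.$$

Run the stationary chain, let $(A_r,J_r)$ be the query and winner at step $r$, and put $U=\sum_{r=1}^tv_{A_r}(J_r)$. Then

$$\boldsymbol\pi(\mathbf B_v\mathbf Zh)=\mathbb E[U\,h(X_t)]+\boldsymbol\pi\big(\mathbf B_v\mathbf Z(\mathbf M^t-\boldsymbol\Pi)h\big).$$

By Lemmas 1 and 3, the last term has absolute value at most $\sqrt\tau\,2^{-\kappa}e^{\kappa/2}\le2s$.

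The summands of $U$ are martingale differences with conditional variance at most $1$. By Eq. (1), they are bounded by $s$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb Ee^{\pm U/s}\le e^{t/s^2}\le e^{\kappa+1}.$$

As $h\ge0$, we can apply the entropy inequality:

$$\pm\mathbb E[U\,h(X_t)]/s\le\boldsymbol\pi(h\log h)+\log\mathbb Ee^{\pm U/s}\le2\kappa+1.$$

Here we used $\boldsymbol\pi(h\log h)\le\log\boldsymbol\pi(h^2)\le\kappa$.

The derivative of $\log N_i$ is therefore at most $s(2\kappa+3)$ in absolute value, and the same holds for $\log N_j$. Choose $v_a=F_a/\|F_a\|_a$, with $v_a=0$ when $F_a=0$. This shows that $F$ has length at most $s(4\kappa+6)\le4s(\kappa+2)$. □

**Part (b).** We unfold short flows into a tree and apply Theorem 1 to the tree.

*Step 1: short paths.* For each $i\ne1$, choose a unit flow $F$ from $i$ to $1$ with energy at most $V$ and length at most $\Delta_V$. Put $\phi_a(j)=p_{j|a}F_a(j)$. Then $\sum_j\phi_a(j)=0$ and $\sum_a\phi_a(j)=\mathbf 1[j=i]-\mathbf 1[j=1]$.

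Within each $S_a$, route mass from the items with $\phi_a>0$ to those with $\phi_a<0$, along arcs $(a;j,j')$, so that item $j$ sends or receives exactly $|\phi_a(j)|$. The result is an ordinary network flow of value one from $i$ to $1$. It decomposes into cycles and at most $dm^2$ simple paths, where the paths have total weight one.

Give the arc $(a;j,j')$ the length $p_{j|a}^{-1/2}+p_{j'|a}^{-1/2}$. By Cauchy–Schwarz, the mean length of the paths is at most

$$\sum_{a,j}\sqrt{p_{j|a}}\,|F_a(j)|\le\sqrt m\sum_a\|F_a\|_a\le\sqrt m\,\Delta_V.$$

Let $\Gamma_i$ consist of the paths of length at most $2\sqrt m\,\Delta_V$. They carry at least half of the weight. Rescale their weights to numbers $\alpha_\gamma$ that sum to one. The rescaled paths define a unit flow $F^{(i)}$, where $p_{j|a}F_a^{(i)}(j)$ is the net mass leaving $j$ along arcs of $S_a$. Within a set no item both sends and receives, so $|F_a^{(i)}(j)|\le2|F_a(j)|$. Hence $F^{(i)}$ has energy at most $4V$.

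*Step 2: the unfolded design.* Start with a root, which is a copy of item $1$. For every path in $\bigcup_i\Gamma_i$, and every arc $(a;j,j')$ on it, create a fresh copy of the whole set $S_a$. Glue consecutive copies at the item where their arcs meet, and glue the end of the path to the root. Let $x_\gamma$ be the copy of $i$ at the start of $\gamma\in\Gamma_i$. Copies of items inherit their weights, and copies of sets inherit their choice probabilities.

The new design has at most $m^2n^2d$ sets, so its value of $\kappa_0$ is at most $\log(bm^3n^2d)$. By Eq. (1), any $\theta$ with variance at most one on every set differs from its value at the root by at most $2\sqrt m\,\Delta_V+p_{\min}^{-1/2}$. The Fisher diameter of the new design is at most twice this quantity. Theorem 1 and Lemma 1 then give set weights $c$ with $t_{\rm rel}\le2+s^2$ and

$$\log(1/\pi_{\min})\le\log(bm^3n^2d)+\frac{16\sqrt m\,\Delta_V}s+4.$$

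*Step 3: the transform.* Let $\mathbf M(\mathbf q)$ be this weighted ASR chain, where every copy of $S_a$ uses $q_{\cdot|a}$. Put

$$T_1=\frac{\mathbf 1_{\rm root}}{d^c_{\rm root}},\qquad T_i=\sum_{\gamma\in\Gamma_i}\alpha_\gamma\frac{\mathbf 1_{x_\gamma}}{d^c_{x_\gamma}}\quad(i\ne1).$$

This ranker is nonnegative, so $\kappa\le\log(1/\pi_{\min})$.

The incidence graph between the items and the sets of the new design is a tree. Hence every positive $\mathbf q$ induces an exact MNL array on it, with weights obtained by multiplying ratios outward from the root. Weighted ASR recovers these weights, so

$$\frac{N_i(\mathbf q)}{N_1(\mathbf q)}=\sum_{\gamma\in\Gamma_i}\alpha_\gamma\prod_{(a;j,j')\in\gamma}\frac{q_{j|a}}{q_{j'|a}}.$$

At $\mathbf q=\mathbf p(\mathbf w')$, every product telescopes to $w_i'/w_1'$. This proves consistency. Differentiating at $\mathbf p$ shows that the flow of the ranker from $i$ to $j$ is $F^{(i)}-F^{(j)}$, where $F^{(1)}=0$. Its energy is at most $16V$. □

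## E. Details of Example 4

Call the reference item $0$, and let $F$ be a unit flow of energy at most $V\le1$ from an item of the first layer to $0$. Put $h=\lfloor1/V\rfloor$. Let $\theta_0=0$, and let $\theta=\max\{1-(r-1)/h,\,0\}$ on layer $r$.

The standard deviation of $\theta$ is at most $1/(2h)$ on each edge between layers. It is at most $1/2$ on each edge at $0$, and it is nonzero on at most $h$ of those edges. Cauchy–Schwarz gives

$$1=\sum_a\mathrm E_a[F_a\theta]\le\frac{\text{length}(F)}{2h}+\frac{\sqrt{hV}}2.$$

Since $hV\le1$, the length of $F$ is at least $h$.

Next we bound the variance of ASR. We have $\boldsymbol\pi^0(\mathbf B_vg)=\sum_a\nu_a^0\mathrm E_a[v_ag]$, and here $\nu^0$ is uniform. By Lemma 3, the flow of ASR has the form $F_a=g-\mathrm E_ag$ for some $g\in\mathbb R^n$. Such a flow is orthogonal to the difference of any two unit flows with the same endpoints. It therefore has the least energy, which is four times the effective resistance.

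Spreading a unit of flow from an item over an adjacent layer costs resistance $1/\ell$. Moving a uniform distribution by one layer costs $1/\ell^2$. Spreading from $0$ over its neighbors costs $1/\ell$. So all effective resistances are $O(1/\ell)$.

Finally we bound the relaxation time of ASR. Without item $0$, simple random walk on the graph has the eigenvalues of the walk on a path of $\ell$ vertices, together with zeros. Its Poincaré constant is thus $O(\ell^2)$. Adding item $0$ at most doubles the other degrees. Its own contribution to the variance is controlled by

$$\ell(f_0-u)^2\le2\sum_{x\sim0}\big[(f_0-f_x)^2+(f_x-u)^2\big].$$

Hence $1/\mu(\mathbf P)=O(\ell^2)$. □

## F. Proof of Proposition 1

Let $\theta$ be an eigenfunction of $\mathbf P$ with eigenvalue $1-\mu(\mathbf P)$ and $\mathrm{Var}_{\boldsymbol\pi^0}(\theta)=1$. Put $f=\theta\circ\lambda$ and $v_a=\theta-\mathrm E_a\theta$.

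By consistency, under the weights $w_ie^{z\theta_i}$ with $z$ small, the stationary law of the label is proportional to $d_iw_ie^{z\theta_i}$. The derivative of the stationary mean of $f$ at $z=0$ is therefore $1$. By Lemma 3, Cauchy–Schwarz, and Eqs. (2)–(4),

$$1=\boldsymbol\pi(\mathbf B_v\mathbf Zf)\le\Big(\sum_a\nu_a^0\mathrm{Var}_a(\theta)\Big)^{1/2}\sigma(f)\le\sqrt{\mu(\mathbf P)\,\tau}.$$

On a cycle, use the states $(i,a)$ with $i\in S_a$, labelled by $i$. From $(i,a)$, query $a$. If $j$ wins, move to $(j,a')$, where $a'$ is the other edge at $j$. The measure giving mass $w_i$ to $(i,a)$ is invariant, so this is a lift of ASR.

With uniform weights, the queried edges form a simple random walk $Y_t$ on $\mathbb Z_n$, whose autocorrelation time is $\cot^2(\pi/n)$. The state of the lift is equivalent to $(Y_{t-1},\eta_t)$, where $\eta_t=\pm1$ is the step. Every function of the state has the form $f=\alpha(Y_{t-1})+\beta(Y_{t-1})\eta_t$, with variance $\mathrm{Var}(\alpha)+\|\beta\|^2$. The second summand is a martingale difference, and $\sigma$ is a seminorm, so

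$$\sigma(f)\le\cot(\pi/n)\sqrt{\mathrm{Var}(\alpha)}+\|\beta\|.$$

By Cauchy–Schwarz, $\tau\le1+\cot^2(\pi/n)=1/\sin^2(\pi/n)=1/\mu(\mathbf P)$. □

## G. Proof of Proposition 2

Let $S_a=\{a,a+1\}$ with indices modulo $n$. Write $q_{a+1|a}=(1+z_a)/2$ and $q_{a|a}=(1-z_a)/2$. The corresponding direction has $|v|=\max_a|z_a|$. The stationarity equations of ASR say that its estimate, and hence $\mathbf N$, has a net flux

$$H_a=N_a\,q_{a+1|a}-N_{a+1}\,q_{a|a}$$

that does not depend on $a$. Let $\omega=e^{2\pi\mathrm i/n}$. Then $\sum_a\omega^aH_a=0$, which can be written as

$$\sum_aN_a\,\omega^{a-1}\big[(1+z_a)\omega-(1-z_{a-1})\big]=0.\tag{6}$$

*Lower bound.* The range of the transform contains all weight vectors near $\mathbf w$, and these span $\mathbb R^n$. Since $|\Omega|=n$, the transform is invertible. By Lemma 3, $\mathbf N$ extends holomorphically to the polydisc $\sqrt\tau\max_a|z_a|<1$. It is never the zero vector there, because $\boldsymbol\pi_v(1)=1$. By the identity theorem, Eq. (6) holds on the whole polydisc.

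Suppose that $\tau<\cot^2(\pi/n)$. Consider the point at which every $z_a$ equals $(1-\omega)/(1+\omega)$. This number has modulus $\tan(\pi/n)$, so the point lies in the polydisc. At this point every bracket in Eq. (6) vanishes. Differentiating Eq. (6) there with respect to $z_a$ gives

$$\omega^a(N_a+N_{a+1})=0\qquad\text{for every }a.$$

Since $n$ is odd, this forces $\mathbf N=0$, a contradiction.

*Construction.* Take the edges as states. From edge $a$, move to $a+1$ with probability $q_{a+1|a}$, and to $a-1$ with probability $q_{a|a}$. Let $\hat{\mathbf w}$ be the ASR estimate at $\mathbf q$, let $H$ be its constant flux, and put $x_a=\hat w_a+\hat w_{a+1}$. Then

$$x_a\,q_{a+1|a}=\hat w_{a+1}+H,\qquad x_a\,q_{a|a}=\hat w_a-H.$$

The mass entering state $a$ is $(\hat w_a+H)+(\hat w_{a+1}-H)=x_a$, so $\mathbf x$ is invariant. For odd $n$, the map $\hat{\mathbf w}\mapsto\mathbf x$ is invertible, and we use its inverse as the transform.

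At uniform weights this chain is simple random walk on $\mathbb Z_n$, so

$$\tau=\frac{1+\cos(2\pi/n)}{1-\cos(2\pi/n)}=\cot^2(\pi/n).$$

ASR is the lazy walk, with $\mu(\mathbf P)=\sin^2(\pi/n)$. By Lemma 1, it has $\tau=2\cot^2(\pi/n)+1$. □
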